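# Tight Bounds on Dimension-Free Certificates for Many Classification Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bonifaci and Galatro showed that linearly inseparable data contain $O(1/\varepsilon^2)$ points that cannot be separated with normalized margin $\varepsilon$. Such a witness proves that one margin error is unavoidable. We determine how far it can be strengthened. Suppose that every hyperplane makes at least $k$ errors on the data, and that a subset is sought on which every hyperplane makes at least $\ell\le k$ margin errors. For all sufficiently small $\varepsilon$ and all $k\ge1/\varepsilon^2$, we prove that the smallest such subset has size
$$\Theta\!\left(\frac{\ell}{\varepsilon}+\frac1{\varepsilon^2}\right)\cdot(1-\rho^2)^{-\Theta(1/\varepsilon^2)},\qquad \rho=\frac{\ell}{k+1/\varepsilon^2},$$
in the worst case over all dimensions. A fraction of order $\varepsilon$ of the errors can be certified by linear programming and sampling. Certifying half of them can take $k\,e^{\Omega(1/\varepsilon^2)}$ points, and certifying all of them can take $(1+\varepsilon^2k)^{\Omega(1/\varepsilon^2)}$ points.

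**Keywords:** Certifying algorithm · Binary classification · Kirchberger's theorem · Margin · Outliers · Lower bounds

## 1 Introduction

A *certifying algorithm* supports its answer with evidence that the user can verify independently [12]. In linear classification, the natural evidence for a negative answer is a small part of the training set that is already inseparable. By Kirchberger's theorem [9], $d+2$ points suffice in $\mathbb R^d$. Bonifaci and Galatro [5] studied how to compute such witnesses and gave a dimension-free version: inseparable data contain $O(1/\varepsilon^2)$ points that no hyperplane separates with margin $\varepsilon D$, where $D$ is the larger of the two class diameters.

This evidence is fragile. A single mislabeled point may explain it, so it does not distinguish nearly separable data from data on which every hyperplane fails a million times. A user who suspects label noise will want a witness that remains valid after any $\ell-1$ of its points are discarded.

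In this work we ask what such a witness costs. Let $N(k,\ell,\varepsilon)$ be the number of points needed, in the worst case, to witness $\ell$ margin errors on data that force $k$ true errors (see Section 2 for the formal definition). The result of [5] is $N(1,1,\varepsilon)=O(1/\varepsilon^2)$. One might hope for a bound $k\cdot\mathrm{poly}(1/\varepsilon)$, at least when $\ell$ is a small constant fraction of $k$. We show that no such bound holds, and we find the trade-off that replaces it.

**Main results and techniques** We obtain three results.

- We give a certifying algorithm for $\ell\le\varepsilon k/56$. It returns a hyperplane with fewer than $k$ errors, or a witness of $O(\ell/\varepsilon+1/\varepsilon^2)$ points (Theorem 2).
- We construct data sets on which larger fractions of the errors require exponentially larger witnesses (Theorems 3 and 4).
- We prove matching upper bounds. For small $\varepsilon$, every $k\ge1/\varepsilon^2$ and every $\ell\le k$, this determines $N(k,\ell,\varepsilon)$ up to absolute constants in front and in the exponent (Theorem 7).

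Under those assumptions on $\varepsilon$ and $k$, the answer has four regimes.

| Errors certified | $N(k,\ell,\varepsilon)$ |
|---|---|
| $\ell\le\varepsilon k$ | $\Theta(\ell/\varepsilon+1/\varepsilon^2)$ |
| $\varepsilon k\le\ell\le k/2$ | $\Theta(\ell/\varepsilon)\cdot\exp\big(\Theta(\ell^2/(\varepsilon k)^2)\big)$ |
| $\ell=(1-\delta)k$ with $1/(\varepsilon^2k)\le\delta\le1/2$ | $k\cdot\delta^{-\Theta(1/\varepsilon^2)}$ |
| $\ell=k$ | $(1+\varepsilon^2k)^{\Theta(1/\varepsilon^2)}$ |

In particular, witnesses of size $k\cdot\mathrm{poly}(1/\varepsilon)$ can be guaranteed exactly when $\ell/k=O(\varepsilon\sqrt{\log(1/\varepsilon)})$.

The lower bounds use codes to build many classifiers that each make few errors, while every well-spread mixture of them makes many. For the upper bounds we turn any distribution of classifiers into one that never errs where margin errors were very rare, and errs only moderately more often elsewhere. The main tool is an inequality for conditional expectations under Gaussian noise (Lemma 6), which gives the exponent with no logarithmic loss.

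**Related work** Helly-type theorems with tolerance were studied by Montejano and Oliveros [14]. Blum et al. [4] study certificates for predictions that withstand corrupted training points. Agarwal, Har-Peled and Yu [1] construct coresets that tolerate $k$ outliers, of size linear in $k$ and exponential in $d$. The bounds for halfspaces in these works depend on the dimension and retain the full tolerance. We are not aware of earlier bounds on the trade-off between $\ell/k$, the margin and the witness size. The necessity of $1/\varepsilon^2$ points for $\ell=1$ follows from the standard simplex example for the approximate Carathéodory theorem [2].

A parallel trade-off is known in agnostic learning. The hinge loss approximates the optimal margin error within a factor $O(1/\varepsilon)$, and our algorithm is the dual form of this fact. Birnbaum and Shalev-Shwartz [3], and Diakonikolas, Kane and Manurangsi [6], obtain a factor $R$ in time exponential in $1/(R\varepsilon)^2$, up to logarithmic factors. Those results bound running times and allow an additive error in the error rate. Here the same exponent, with $R=k/\ell$, is shown to be necessary and sufficient for witnesses, with no complexity assumption.

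Several ingredients are borrowed. Decomposing a measure by a noisy Gaussian observation is the idea of stochastic localization [7, 8]. Lemma 4 is the usual random construction of dispersers [16]. Section 5.3 uses the perceptron bound [15] and an extraction of nearly unanimous sets in the style of Malliaris and Shelah [11].

**Organization** Section 2 defines the problem and puts it in homogeneous form. Section 3 gives the algorithm. Section 4 contains the lower bounds, and Section 5 the upper bounds and the final theorem. Section 6 lists what remains open.

## 2 Problem and Notation

**Errors and witnesses** A *data set* is a finite sequence of points $x_i\in\mathbb R^d$ with labels $y_i\in\{-1,1\}$. Repetitions are allowed and counted. We write $D$ for the larger of the two class diameters and assume $D>0$.

A *classifier* is a function $f(x)=\langle v,x\rangle+b$ with $\|v\|=1$. It makes an *error* at $i$ if $y_if(x_i)\le0$, and a *margin error* if $y_if(x_i)\le\varepsilon D$.

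*Problem 1 (Certifying Many Errors).*
**Parameters:** integers $1\le\ell\le k$, and $\varepsilon>0$.
**Given:** a data set on which every classifier makes at least $k$ errors.
**Return:** a *witness*, that is, a set of indices on which every classifier makes at least $\ell$ margin errors.

We let $N(k,\ell,\varepsilon)$ be the least number such that every instance, in every dimension, has a witness of at most that size.

*Example 1.* Find a witness for one margin error as in [5], remove it, and repeat. Each round removes $O(1/\varepsilon^2)$ points and certifies one more margin error. This guarantees only $\Omega(\varepsilon^2k)$ rounds before the remaining data become separable.

**Homogeneous form** Let $B$ be the Euclidean unit ball and let $0<\gamma\le1$. A vector $w$ *errs* on $u$ if $\langle w,u\rangle\le0$. A sequence $u_1,\dots,u_n\in B$ is *$k$-deep* if every $w$ errs on at least $k$ of its terms. An *$(\ell,\gamma)$-witness* is a set $S$ of indices such that
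$$|\{i\in S:\langle w,u_i\rangle\le\gamma\}|\ge\ell\qquad\text{for all }w\in B.$$
Let $H(k,\ell,\gamma)$ be the worst-case size of a smallest $(\ell,\gamma)$-witness of a $k$-deep sequence.

**Lemma 1.** *For $\varepsilon\le1/5$ we have $H(k,\ell,5\varepsilon)\le N(k,\ell,\varepsilon)\le H(k,\ell,\varepsilon/7)$.*

*Proof.* In an instance of Problem 1 the convex hulls of the classes meet. Move a common point to the origin and scale so that $D=1$. Then $\|x_i\|\le1$, and the vectors $u_i=y_i(x_i,1)/2$ lie in $B$. They are $k$-deep, since a nonzero constant function makes the same errors as a distant hyperplane.

Truncating the offset $b$ of a classifier to $[-3,3]$ does not change its margin errors. After truncation $w=(v,b)/\sqrt{10}$ lies in $B$, and $\langle w,u_i\rangle\le\varepsilon/7$ implies $y_if(x_i)\le\varepsilon$. This proves the second inequality.

For the first, take a $k$-deep sequence. If its terms coincide they are zero, and any $\ell$ of them form a witness. Otherwise label them $+1$ and add $k$ copies of the origin labeled $-1$, so that $0<D\le2$. A classifier with $b\ge0$ errs on these copies, and one with $b<0$ errs wherever $\langle v,u_i\rangle\le0$. So this is an instance of Problem 1.

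For a unit vector $v$, the classifier $\langle v,x\rangle-3\varepsilon$ has margin errors only at positive points with $\langle v,u_i\rangle\le5\varepsilon$. The last inequality persists when $v$ is multiplied by a number in $[0,1]$. Hence the positive points of any witness form an $(\ell,5\varepsilon)$-witness. □

**Sampling** Let $z\in[0,1]^n$ and $A\ge1$, and put $I=\{i:z_i<1/A\}$. An *$A$-sample* of $z$ is a random vector $\alpha$ with independent coordinates, defined as follows. For $i\notin I$ we set $\alpha_i=z_i$. For $i\in I$ we set $\alpha_i=1/A$ with probability $Az_i$, and $\alpha_i=0$ otherwise. Then $\alpha\in[0,1]^n$ and
$$\mathbb E\alpha=z,\qquad \mathbb E|\operatorname{supp}\alpha|\le A\sum_iz_i,\qquad\sum_{i\in I}\mathbb E\alpha_i^2\le\frac1A\sum_iz_i.\tag{1}$$

**Theorem 1 (Symmetrization and contraction [10, 13]).** *Let $T\subseteq\mathbb R^n$ be bounded and let $\psi:\mathbb R\to\mathbb R$ be $L$-Lipschitz. Let $\alpha_i$ be bounded random variables and $\zeta_i$ uniform random signs, all independent. Then*
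$$\mathbb E\sup_{t\in T}\sum_i(\mathbb E\alpha_i-\alpha_i)t_i\le2\,\mathbb E\sup_{t\in T}\sum_i\zeta_i\alpha_it_i,\qquad \mathbb E\sup_{t\in T}\sum_i\zeta_i\psi(t_i)\le L\,\mathbb E\sup_{t\in T}\sum_i\zeta_it_i.$$

We write $a_+=\max\{a,0\}$ and $a_-=\max\{-a,0\}$. The letters $c,C$ denote positive absolute constants, which we do not optimize.

**A note on the computational model** As in [5], arithmetic operations have unit cost, linear programs are solved in time polynomial in the input size, and $D$ is assumed known. This matters only in Section 3.

## 3 A Certifying Algorithm for a Small Fraction of the Errors

Minimizing the hinge loss is a linear program, and duality gives
$$\min_w\sum_i(1-\langle w,u_i\rangle)_+=\max\Big\{\sum_iz_i:\ \sum_iz_iu_i=0,\ z\in[0,1]^n\Big\}.\tag{2}$$
Algorithm 1 sparsifies a dual solution. It looks for weights $\alpha\in[0,1]^n$ with small support such that
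$$\gamma\sum_i\alpha_i-\Big\|\sum_i\alpha_iu_i\Big\|\ge2\ell.\tag{3}$$

> **Algorithm 1: Certifying a Small Fraction of the Errors**
>
> **Input:** $u_1,\dots,u_n\in B$, $\gamma\in(0,1]$, and positive integers $k,\ell$ with $\ell\le\gamma k/8$.
>
> 1. Compute optimal solutions $w,z$ of (2).
> 2. If the optimal value is less than $k$, return $w$.
> 3. Set $n_0=8\ell/\gamma$ and $A=\max\{1,n_0/\ell^2\}$. Scale $z$ so that $\sum_iz_i=n_0$.
> 4. Draw $A$-samples $\alpha$ of $z$ until (3) holds and $|\operatorname{supp}\alpha|\le3An_0$. Return $\alpha$.

**Theorem 2.** *In expected polynomial time, Algorithm 1 returns either a vector that errs on fewer than $k$ terms, or weights whose support is an $(\ell,\gamma)$-witness of size $O(\ell/\gamma+1/\gamma^2)$.*

*Proof.* Each error contributes at least 1 to the hinge loss, which justifies Step 2. In Step 3 the vector $z$ is scaled down, because $n_0\le k$. By (1),
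$$\mathbb E\Big[\gamma\Big|\sum_i\alpha_i-n_0\Big|+\Big\|\sum_i\alpha_iu_i\Big\|\Big]\le2\sqrt{n_0/A}\le2\ell .$$
Since $\gamma n_0=8\ell$, Markov's inequality shows that each of the two tests in Step 4 fails with probability at most $1/3$. Also $An_0=\max\{8\ell/\gamma,64/\gamma^2\}$.

Finally, (3) gives $\sum_i\alpha_i(\gamma-\langle w,u_i\rangle)\ge2\ell$ for every $w\in B$. Each summand is at most 2, so at least $\ell$ summands are positive. □

For labeled data, one further linear program finds a separating hyperplane or a common point of the two convex hulls. The transformation in Lemma 1 then applies, and the condition on $\ell$ becomes $\ell\le\varepsilon k/56$.

**Accompanying checker** A returned vector is checked by counting its errors. Returned weights are checked by testing $0\le\alpha_i\le1$ and (3), in time linear in the size of the witness points.

## 4 Lower Bounds

We begin with the two polynomial terms.

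**Lemma 2.** *For $\gamma\le1/2$ we have $H(k,\ell,\gamma)\ge\max\{\ell/(2\gamma),1/(4\gamma^2)\}$.*

*Proof.* Take $k$ copies of each of the vectors $u_i=e_i-\frac1a\mathbf 1\in\mathbb R^a$. The $u_i$ sum to zero, so the sequence is $k$-deep. For $J\subset[a]$ of size $0<j<a$, the unit vector in the direction of $\sum_{i\in J}u_i$ has inner product $\sqrt{1/j-1/a}$ with each $u_i$, $i\in J$.

If $a=\lfloor1/\gamma\rfloor$ and $j=a-1$, this exceeds $\gamma$. A witness must then contain $\ell$ copies of every $u_i$. If $a=\lfloor1/\gamma^2\rfloor$, it exceeds $\gamma$ whenever $j<a/2$. A witness must then contain at least $a/2$ distinct vectors. □

### 4.1 Restricting classifiers to mixtures

Our two main examples share a frame. Put $\eta=3\gamma$ and assume $\eta<1/2$. Let $\omega^1,\dots,\omega^M\in[Q]^s$ be a list of words. In a space with orthonormal basis consisting of $e_0$, $e'_a$ $(a\in[M])$ and $e_{ij}$ $(i\in[s],j\in[Q])$, define
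$$w_a=e_0+e'_a+\frac1{\sqrt s}\sum_{i=1}^se_{i,\omega^a_i},\qquad\|w_a\|=\sqrt3.$$

**Lemma 3.** *There is a finite set $G$ of unit vectors with $\langle g,w_a\rangle\ge\eta$ for all $g\in G$ and all $a$, and with the following property. Every vector that errs on no element of $G$ is a positive multiple of*
$$w=\sum_a\lambda_aw_a+\xi\tag{4}$$
*for some probability vector $\lambda$ and some $\xi$ with $\|\xi\|<2\eta$.*

*Proof.* Let $\mathcal K$ be the cone generated by $\operatorname{conv}\{w_a\}+\eta B$. This generating set is compact and convex and avoids the origin, so $\mathcal K$ is closed and convex. The set $\mathcal K'$ of positive multiples of vectors (4) is open and contains $\mathcal K\setminus\{0\}$.

For each unit vector $w\notin\mathcal K'$, separation gives a unit vector $g$ that is nonnegative on $\mathcal K$ and has $\langle g,w\rangle<0$. As $w_a-\eta g\in\mathcal K$, we get $\langle g,w_a\rangle\ge\eta$. The unit vectors outside $\mathcal K'$ form a compact set, so finitely many such $g$ serve for all of them. This set contains $-e_0$, so $G$ is nonempty and the zero vector errs as well. □

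The frame consists of $k$ copies of each $g\in G$ and $k$ copies of each *cap* $b_a=\eta e_0-e'_a$. Each example adds some *probes*, of norm at most $3/2$. We use two observations.

First, to prove that the sequence is $k$-deep it suffices to consider a vector $w$ of the form (4) that errs on no cap. Since $|\langle\xi,u\rangle|<3\eta$ whenever $\|u\|\le3/2$, such a vector satisfies
$$\lambda_a<4\eta\quad\text{for all }a.\tag{5}$$
We write $\mu_{ij}=\sum_{a:\,\omega^a_i=j}\lambda_a$, so that $\sum_j\mu_{ij}=1$ for each $i$.

Second, we divide the data by $3/2$ and the $w_a$ by $\sqrt3$ at the end, to place them in $B$. An inner product of at least $\eta$ then becomes larger than $\gamma$. Hence the only vectors of the frame that count toward the $\ell$ margin errors of $w_a$ are the copies of its own cap $b_a$.

### 4.2 Certifying a fraction of the errors

Say that $T\subseteq[s]\times[Q]$ *captures* a word $\omega$ if $(i,\omega_i)\in T$ for at least $s/2$ values of $i$.

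**Lemma 4.** *Let $s\ge4$ and $K\ge4Q$ be integers, and let $M=\lfloor Ke^{s/4-1}\rfloor$. There is a list of $M$ words such that every $T$ with $|T|\le sQ/16$ captures fewer than $K$ of them.*

*Proof.* Choose the words independently and uniformly. Fix $T$, and let $X$ count the positions $i$ of one word with $(i,\omega_i)\in T$. Then $\mathbb E4^X\le e^{3|T|/Q}\le e^{3s/16}$. The word is therefore captured with probability at most $e^{3s/16}2^{-s}\le e^{-s/2}$. By a union bound, the list fails with probability at most
$$2^{sQ}(eM/K)^Ke^{-sK/2}\le2^{sQ}e^{-sK/4}<1.\qquad\square$$

**Theorem 3.** *Let $\ell\le k$, and let $s$ be an integer with $4\le s\le\ell/2$ and $\sqrt s\le\ell/(3200\gamma k)$. Then*
$$H(k,\ell,\gamma)\ge\frac{\ell}{300\gamma}\,e^{s/4}.$$

*Proof.* Put $Q=\lceil64k/\ell\rceil\le65k/\ell$, $K=\lceil1/(8\eta)\rceil$ and $r=\lfloor\ell/(2s)\rfloor$. The hypotheses give
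$$16\eta Q\sqrt s\le1,\qquad K\ge2Q\sqrt s\ge4Q,\qquad\ell/4\le rs\le\ell/2.$$
Build the frame on the words of Lemma 4, and add $r$ copies of each probe $v_{ij}=\eta e_0-e_{ij}$.

*The sequence is $k$-deep.* Let $w$ satisfy (4) and (5), and let $T$ be the set of pairs $(i,j)$ such that $w$ errs on $v_{ij}$. Since $\langle w,v_{ij}\rangle<4\eta-\mu_{ij}/\sqrt s$, every pair outside $T$ has $\mu_{ij}<4\eta\sqrt s\le1/(4Q)$. Hence
$$\sum_a\lambda_a\,|\{i:(i,\omega_i^a)\in T\}|=\sum_{(i,j)\in T}\mu_{ij}\ge\frac{3s}4.$$
It follows that the words captured by $T$ have total $\lambda$-weight at least $1/2$. By (5) there are at least $K$ of them, so $|T|>sQ/16$. Thus $w$ makes at least $rsQ/16\ge k$ errors.

*Witnesses are large.* We have $\langle w_a,v_{ij}\rangle=\eta$ unless $j=\omega^a_i$. So $w_a$ has at most $rs\le\ell/2$ margin errors among the probes, and a witness must contain at least $\ell/2$ copies of $b_a$. This holds for every $a$. As $M\ge e^{s/4}/(48e\gamma)$, the bound follows. □

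### 4.3 Certifying almost all of the errors

When $\ell$ is close to $k$, a small relative gap between the $w_a$ and their mixtures is enough. We can then afford a large alphabet.

**Theorem 4.** *Let $\ell\le k$ and $\gamma\le1/192$, and let $s$ be a positive even integer with $36\gamma\sqrt s\le1$. Put $h=k-\ell+s$ and $Q=\lfloor k/(5h)\rfloor$. If $Q\ge2^{32}$, then $H(k,\ell,\gamma)\ge h\,Q^{s/32}$.*

*Proof.* At most $2^sQ^{15s/16}$ words agree with a given word in more than $s/16$ positions. A greedy choice therefore gives $M\ge(Q^{1/16}/2)^s\ge Q^{s/32}$ words, any two of which agree in at most $s/16$ positions. Build the frame on these words.

Let $r=\lceil4h/s\rceil$, so that $4h\le rs\le5h$ and $rsQ\le k$. Add $r$ copies of each probe
$$v_{ij}=e_{ij}-\frac{3}{4\sqrt s}\,e_0,$$
and add $k-r(sQ-s/2)$ zero vectors.

*The sequence is $k$-deep.* Let $w$ satisfy (4) and (5). If $w$ does not err on $v_{ij}$, then $\mu_{ij}>3/4-3\eta\sqrt s\ge1/2$. On the other hand,
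$$\sum_{i,j}\mu_{ij}^2=\sum_{a,a'}\lambda_a\lambda_{a'}\,|\{i:\omega^a_i=\omega^{a'}_i\}|\le4\eta s+\frac s{16}\le\frac s8.$$
So $w$ errs on all but at most $s/2$ of the $sQ$ distinct probes. With the zero vectors, it makes at least $k$ errors.

*Witnesses are large.* For $j=\omega_i^a$ we have $\langle w_a,v_{ij}\rangle=1/(4\sqrt s)\ge\eta$. The number of margin errors of $w_a$ among the probes and zero vectors is thus at most
$$rs(Q-1)+k-r(sQ-s/2)=k-rs/2\le k-2h\le\ell-h.$$
A witness must contain at least $h$ copies of each cap. □

*Remark 1.* These bounds apply to certificates of any format. Let $\gamma<1$, and consider a sound deterministic checker for the claim that every $w\in B$ makes at least $\ell$ margin errors. Suppose that it accepts after reading only the vectors indexed by $S$. If $S$ were not a witness, some unit vector $w$ would make fewer than $\ell$ margin errors on $S$. Replacing every unread vector by $w$ would make the claim false without changing the run. So in the worst case the checker reads at least $H(k,\ell,\gamma)$ vectors, whatever auxiliary proof it receives.

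## 5 Matching Upper Bounds

### 5.1 From roundings to witnesses

Fix a width $0<\sigma\le1$ and define the ramp function
$$\psi(a)=\min\{1,(\gamma-a)_+/\sigma\}.$$
It is $(1/\sigma)$-Lipschitz and vanishes for $a\ge\gamma$. For a finitely supported distribution $\nu$ on $B$, let $q(u)=\mathbb E_{w\sim\nu}\,\psi(\langle w,u\rangle)$.

An *$(R,p)$-rounding* of $\nu$ is a random vector $w'$ such that, for every $u\in B$,
$$\Pr[w'\text{ errs on }u]\le\begin{cases}R\,q(u)&\text{if }q(u)\ge p,\\0&\text{if }q(u)<p.\end{cases}$$
The second case is essential, since the data may contain arbitrarily many points with small $q(u)$.

**Lemma 5.** *Suppose that, in every dimension, every finitely supported distribution on $B$ has an $(R,p)$-rounding. If $0<\tau\le1$ and $(1+\tau)R\ell\le k$, then*
$$H(k,\ell,\gamma)\le\frac{6\ell}p+\frac{972}{(\tau\sigma p)^2}.$$

*Proof.* Let $u_1,\dots,u_n$ be $k$-deep. Put $n_0=(1+\tau)\ell/p$ and $Z=\{z\in[0,1]^n:\sum_iz_i\le n_0\}$. Write $\psi_i(w)=\psi(\langle w,u_i\rangle)$.

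Given $\nu$, let $J=\{i:q(u_i)\ge p\}$. A rounding of $\nu$ always makes at least $k$ errors, so $k\le R\sum_{i\in J}q(u_i)$. We can therefore scale the indicator vector of $J$ down to a vector $z$ with $\sum_iz_iq(u_i)=(1+\tau)\ell$. By the definition of $J$, this $z$ lies in $Z$.

As $\nu$ varies, the vectors $(q(u_i))_i$ form the convex hull of a compact subset of $\mathbb R^n$. The minimax theorem now gives a single $z\in Z$ with
$$\sum_iz_i\psi_i(w)\ge(1+\tau)\ell\qquad\text{for all }w\in B.\tag{6}$$

Let $\alpha$ be an $A$-sample of $z$, where $A=\max\{1,81n_0/(\tau\sigma\ell)^2\}$. Put $X=\sup_{w\in B}\sum_{i\in I}(z_i-\alpha_i)\psi_i(w)$. Apply the first part of Theorem 1, then the second part conditionally on $\alpha$, and then (1):
$$\mathbb EX\le\frac2\sigma\,\mathbb E\Big\|\sum_{i\in I}\zeta_i\alpha_iu_i\Big\|\le\frac2\sigma\sqrt{n_0/A}.$$
Taking $w=0$ in the supremum shows that $\mathbb EX_-\le\sqrt{n_0/A}$. Hence $\mathbb EX_+\le(3/\sigma)\sqrt{n_0/A}\le\tau\ell/3$.

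By Markov's inequality, some outcome has both $X\le\tau\ell$ and $|\operatorname{supp}\alpha|\le3An_0$. For this outcome, (6) gives $\sum_i\alpha_i\psi_i(w)\ge\ell$ for all $w\in B$. Each summand is at most 1, so the support of $\alpha$ is a witness. The size bound follows from $n_0\le2\ell/p$. □

### 5.2 Rounding through Gaussian noise

Markov's inequality bounds $\Pr[\mathbb E(W_-\mid Y)\ge\lambda]$ by $\mathbb EW_-/\lambda$, which depends on how negative $W$ can be. When $Y$ is a Gaussian observation of $W$, that magnitude can be replaced by the noise level.

**Lemma 6.** *Let $W$ be a finitely supported real random variable. Let $Y=W+\sigma g$, where $\sigma>0$ and $g$ is an independent standard Gaussian. For every $\lambda>0$,*
$$\Pr\big[\mathbb E(W_-\mid Y)\ge\lambda\big]\le\Big(1+\frac\sigma\lambda\Big)\Pr[W<0].$$

*Proof.* By scaling we may take $\sigma=1$. Let $\varphi$ and $\Phi$ be the Gaussian density and distribution function. Let $\pi=\Pr[W<0]$, and let $f(y)=\mathbb E\varphi(y-W)$ be the density of $Y$. The event in question is $Y\in\Omega$, where
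$$\Omega=\{y:\ \mathbb E[W_-\,\varphi(y-W)]\ge\lambda f(y)\}.$$
Assume that $\Omega$ is nonempty and fix $y\in\Omega$. Then $f(y)\le(\pi/\lambda)\sup_{a>0}a\,\varphi(y+a)$. The ratio $\Phi/\varphi$ is increasing, so
$$\Pr[Y\le y,\ W\ge0]=\mathbb E\big[\Phi(y-W)\mathbf 1_{W\ge0}\big]\le\frac{\Phi(y)}{\varphi(y)}f(y)\le\frac\pi\lambda\,\sup_{a>0}\Phi(y)\,a\,e^{-ay-a^2/2}.$$

The last supremum is at most 1. For $y\ge0$ this follows from $ae^{-a^2/2}\le1$. For $y=-b<0$ the expression equals
$$\Phi(-b)e^{b^2/2}\cdot ae^{-(a-b)^2/2}\le\min\Big\{\frac12,\frac1{b\sqrt{2\pi}}\Big\}\,(b+1)\le\frac1{\sqrt{2\pi}}+\frac12<1.$$
Letting $y$ tend to $\sup\Omega$ within $\Omega$ gives $\Pr[Y\in\Omega,\ W\ge0]\le\pi/\lambda$. The event $W<0$ adds at most $\pi$. □

We now round $\nu$ to a posterior mean. To rule out errors on points with small $q(u)$, we truncate the likelihood ratio.

**Lemma 7.** *For $0<\sigma\le1$, every finitely supported distribution $\nu$ on $B$ has an $(R,p)$-rounding with*
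$$R=2+16\sigma/\gamma,\qquad p=\tfrac14\gamma\,e^{-4/\sigma^2}.$$

*Proof.* Let $w\sim\nu$ and $Y=w+\sigma g$, with $g$ an independent standard Gaussian vector. Let $\varphi_\sigma$ be the density of $\sigma g$ and $f$ the density of $Y$. Given $Y=y$, the law of $w$ has density $L(v,y)=\varphi_\sigma(y-v)/f(y)$ with respect to $\nu$.

Let $v,v'\sim\nu$ be independent of each other and of $Y$. By convexity of $x\mapsto1/x$,
$$\mathbb E\,L(v,Y)^2=\mathbb E_v\!\int\frac{\varphi_\sigma(y-v)^2}{f(y)}\,dy\le\mathbb E_{v,v'}\!\int\frac{\varphi_\sigma(y-v)^2}{\varphi_\sigma(y-v')}\,dy=\mathbb E\,e^{\|v-v'\|^2/\sigma^2}\le\Lambda,$$
where $\Lambda=e^{4/\sigma^2}$. Put $\tilde L=\min\{L,\Lambda\}$, so that $0\le L-\tilde L\le L^2/(4\Lambda)$. Since $\mathbb E_vL(v,y)=1$, Markov's inequality shows that the event
$$\mathcal G=\{\mathbb E_v\tilde L(v,Y)\ge1/2\}$$
has probability at least $1/2$. Our rounding is $w'=\mathbb E_v[\tilde L(v,Y)\,v]$, with $Y$ conditioned on $\mathcal G$.

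Fix $u\in B$. If $\mathcal G$ holds and $w'$ errs on $u$, then
$$\mathbb E_v\big[\tilde L(v,Y)\,(\gamma-\langle v,u\rangle)_+\big]\ge\gamma\,\mathbb E_v\tilde L(v,Y)-\langle w',u\rangle\ge\gamma/2.\tag{7}$$
For $a\ge-1$ we have $(\gamma-a)_+\le2\psi(a)$. So (7) implies $2\Lambda q(u)\ge\gamma/2$, that is, $q(u)\ge p$.

It remains to bound the probability of (7) before conditioning. Put $W=\langle w,u\rangle-\gamma+\sigma$. Then
$$(\gamma-\langle w,u\rangle)_+=\sigma\psi(\langle w,u\rangle)+W_-,\qquad\Pr[W<0]\le q(u).$$
As $\tilde L\le L$, inequality (7) implies one of the events
$$\sigma\,\mathbb E\big(\psi(\langle w,u\rangle)\mid Y\big)\ge\gamma/4,\qquad\mathbb E(W_-\mid Y)\ge\gamma/4.$$
The first has probability at most $4\sigma q(u)/\gamma$, by Markov's inequality.

The second has probability at most $(1+4\sigma/\gamma)q(u)$. This is clear if $u=0$, when $W$ is constant. Otherwise, condition on the component $Y^\perp$ of $Y$ orthogonal to $u$. The variable $\langle g,u\rangle$ is independent of $(w,Y^\perp)$, and the remaining information in $Y$ is $W+\sigma\langle g,u\rangle$. Apply Lemma 6 with noise level $\sigma\|u\|\le\sigma$, and average over $Y^\perp$.

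The two probabilities sum to at most $(1+8\sigma/\gamma)q(u)$. Conditioning on $\mathcal G$ at most doubles this. □

**Theorem 5.** *If $\ell\le k/8$, then*
$$H(k,\ell,\gamma)\le C\Big(\frac\ell\gamma+\frac1{\gamma^2}\Big)\exp\Big(\frac{C\ell^2}{\gamma^2k^2}\Big).$$

*Proof.* Take $\sigma=\min\{1,\gamma k/(64\ell)\}$ in Lemma 7. Then $R\le2+k/(4\ell)\le k/(2\ell)$, so Lemma 5 applies with $\tau=1$. It gives a witness of size at most $C(\ell/\gamma+1/\gamma^2)e^{9/\sigma^2}$. Finally, $1/\sigma^2\le1+(64\ell/(\gamma k))^2$. □

### 5.3 Rounding with the perceptron

For $\ell$ close to $k$ we need $R$ close to 1. We use the standard perceptron bound [15]. Start from $v=0$, and $j\ge1$ times add to $v$ a vector $u\in B$ on which $v$ errs. Then $\|v\|^2\le j$. If some $w\in B$ has $\langle w,u\rangle>\theta>0$ for all the added vectors, then $j\theta<\langle w,v\rangle\le\sqrt j$, and so
$$j<1/\theta^2.\tag{8}$$

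**Lemma 8.** *Let $\sigma=\gamma/2$ and $0<\delta\le1/2$. Every finitely supported distribution $\nu$ on $B$ has an $(R,p)$-rounding with $R=(1-\delta)^{-2}$ and $p=\delta^{4/\gamma^2+2}$.*

*Proof.* Say that $w$ *accepts* $u$ if $\langle w,u\rangle>\gamma/2$. If $w$ does not accept $u$, then $\psi(\langle w,u\rangle)=1$.

Let $F$ be a nonempty subset of the support of $\nu$, and start from $F'=F$ and $v=0$. Suppose that $v$ errs on some $u\in B$ that is accepted by at least a $\delta$-fraction of the mass of $F'$. Then add $u$ to $v$, keep in $F'$ only the vectors that accept $u$, and repeat. By (8) this stops after fewer than $4/\gamma^2$ steps. At the end $\nu(F')\ge\delta^{4/\gamma^2}\nu(F)$. Moreover, whenever $v$ errs on $u\in B$, the set $F'$ contributes at least $(1-\delta)\nu(F')$ to $q(u)$.

Extract such sets from the support one after another, until the remaining mass is below $\delta$. This yields disjoint sets $F_j$, each of mass at least $\delta^{4/\gamma^2+1}$, with associated vectors $v_j$. Let $w'=v_j$ with probability proportional to $\nu(F_j)$.

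If some $v_j$ errs on $u$, then $q(u)\ge(1-\delta)\nu(F_j)\ge p$. In all cases,
$$\Pr[w'\text{ errs on }u]\le\frac1{1-\delta}\sum_{j:\ v_j\text{ errs on }u}\nu(F_j)\le\frac{q(u)}{(1-\delta)^2}.\qquad\square$$

**Theorem 6.** *(a) If $\ell<k$, then $H(k,\ell,\gamma)\le\ell\,\big(3k/(k-\ell)\big)^{C/\gamma^2}$.*

*(b) For all $\ell\le k$, we have $H(k,\ell,\gamma)\le\binom{k+j_0}{j_0}$, where $j_0=\lceil1/\gamma^2\rceil$.*

*Proof.* (a) Take $\tau=\delta=(k-\ell)/(3k)$. Then $(1+\delta)(1-\delta)^{-2}\ell\le\ell/(1-3\delta)=k$, so Lemmas 5 and 8 apply. Since $\delta\le1/3$, the resulting bound is at most $\ell\,\delta^{-C/\gamma^2}$.

(b) Build a binary tree whose nodes are triples $(v,F,j)$, with root $(0,\emptyset,0)$. A node is a leaf if $|F|=k$ or $j=j_0$. At any other node, $k$-deepness gives an index $i\notin F$ such that $v$ errs on $u_i$. Put $i$ into $S$, and give the node the children $(v,F\cup\{i\},j)$ and $(v+u_i,F,j+1)$. The tree has $\binom{k+j_0}{j_0}$ leaves, which bounds $|S|$.

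Given $w\in B$, descend to the first child when $\langle w,u_i\rangle\le\gamma$, and to the second child otherwise. By (8) the counter never reaches $j_0$. The descent thus ends with a set $F\subseteq S$ of $k$ margin errors of $w$. □

### 5.4 Combining the bounds

**Theorem 7.** *There are absolute constants $c,C,\varepsilon_0>0$ with the following property. Let $0<\varepsilon\le\varepsilon_0$, $k\ge1/\varepsilon^2$ and $1\le\ell\le k$, and put $\rho=\ell/(k+1/\varepsilon^2)$. Then*
$$c\Big(\frac\ell\varepsilon+\frac1{\varepsilon^2}\Big)(1-\rho^2)^{-c/\varepsilon^2}\le N(k,\ell,\varepsilon)\le C\Big(\frac\ell\varepsilon+\frac1{\varepsilon^2}\Big)(1-\rho^2)^{-C/\varepsilon^2}.$$

*Proof.* Put $m=1/\varepsilon^2$, $t=(\ell/(\varepsilon k))^2$ and $\kappa=m\ln\frac1{1-\rho^2}$. We must show that $N=\Theta(\ell/\varepsilon+m)\,e^{\Theta(\kappa)}$. Since $m\le k$,
$$\frac t4\le m\rho^2\le t\le\ell,\qquad1-\rho=\frac{k-\ell+m}{k+m}.$$

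*Upper bound.* Use Lemma 1 with $\gamma=\varepsilon/7$. If $\ell\le k/8$, apply Theorem 5 and note that $t\le4\kappa$.

If $\ell>k/8$, then $\rho\ge1/16$, and so $m\big(1+\ln\frac1{1-\rho}\big)=O(\kappa)$. When $k-\ell\ge m$, we have $3k/(k-\ell)\le6/(1-\rho)$, and Theorem 6(a) gives $N\le\ell e^{O(\kappa)}$. When $k-\ell<m$, we have $k/m\le2/(1-\rho)$. As $m\le j_0\le50m$, Theorem 6(b) gives
$$N\le\big(e(1+k/j_0)\big)^{j_0}\le\big(3e/(1-\rho)\big)^{50m}=e^{O(\kappa)}.$$

*Lower bound.* Use Lemma 1 with $\gamma=5\varepsilon$. Fix an absolute constant $\rho_0<1$ such that
$$\Big\lfloor\frac1{10(1-\rho)}\Big\rfloor\ge\max\{2^{32},(1-\rho)^{-1/2}\}\qquad\text{whenever }\rho_0<\rho<1.\tag{9}$$

Suppose that $\rho\le\rho_0$, so that $\kappa=O(t)$. Let $s=\lfloor t/16000^2\rfloor$. If $s<4$, then $\kappa=O(1)$ and Lemma 2 suffices. Otherwise Theorem 3 applies and gives $N\ge c(\ell/\varepsilon)e^{ct}$. In this case $t\ge1$, so $\ell/\varepsilon\ge k\ge m$ and the claim follows.

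Suppose that $\rho>\rho_0$. Let $s$ be the largest even integer not exceeding $m/180^2$, so that $s=\Theta(m)$ for small $\varepsilon$. In Theorem 4 we have $h\le k-\ell+m\le2(1-\rho)k$. Hence $Q$ is at least the left side of (9), and $hQ\ge k/10$. For small $\varepsilon$ we obtain
$$N\ge\frac k{10}\,Q^{s/32-1}\ge\frac k\varepsilon\,Q^{s/64}\ge\frac k\varepsilon\,(1-\rho^2)^{-s/128}.$$
Since $\ell/\varepsilon+m\le2k/\varepsilon$, the proof is complete. □

## 6 Conclusions

We have determined how the dimension-free witnesses of [5] grow when they must account for many errors, for small $\varepsilon$ and $k\ge1/\varepsilon^2$. Linear programming and sampling give witnesses of optimal order for a fraction of order $\varepsilon$ of the errors. No witness of size $k\cdot\mathrm{poly}(1/\varepsilon)$ can improve this fraction by more than a factor $O(\sqrt{\log(1/\varepsilon)})$ in the worst case.

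Three questions remain open.

- For $k<1/\varepsilon^2$, Theorems 3, 5 and 6 still hold, but the bounds do not always match.
- The witnesses of Section 5 come with no efficient checker, and we give a polynomial-time construction only for $\ell\le\varepsilon k/56$.
- Our examples have very high dimension, so the joint dependence on $d$ and $\varepsilon$ is not settled.

## References

1. Agarwal, P.K., Har-Peled, S., Yu, H.: Robust shape fitting via peeling and grating coresets. Discrete & Computational Geometry **39**, 38–58 (2008)
2. Barman, S.: Approximating Nash equilibria and dense subgraphs via an approximate version of Carathéodory's theorem. SIAM J. Comput. **47**(3), 960–981 (2018)
3. Birnbaum, A., Shalev-Shwartz, S.: Learning halfspaces with the zero-one loss: time-accuracy tradeoffs. In: Advances in Neural Information Processing Systems 25 (2012)
4. Blum, A., Hanneke, S., Pabbaraju, C., Saless, D.: Proofs as explanations: short certificates for reliable predictions. arXiv:2504.08377 (2025)
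5. Bonifaci, V., Galatro, S.: Efficient certifying algorithms for linear classification
6. Diakonikolas, I., Kane, D.M., Manurangsi, P.: Nearly tight bounds for robust proper learning of halfspaces with a margin. In: Advances in Neural Information Processing Systems 32 (2019)
7. El Alaoui, A., Montanari, A.: An information-theoretic view of stochastic localization. IEEE Trans. Inf. Theory **68**(11), 7423–7426 (2022)
8. Eldan, R.: Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. Probab. Theory Relat. Fields **176**, 737–755 (2020)
9. Kirchberger, P.: Über Tchebychefsche Annäherungsmethoden. Mathematische Annalen **57**, 509–540 (1903)
10. Ledoux, M., Talagrand, M.: Probability in Banach Spaces. Springer (1991)
11. Malliaris, M., Shelah, S.: Regularity lemmas for stable graphs. Trans. Amer. Math. Soc. **366**(3), 1551–1585 (2014)
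12. McConnell, R.M., Mehlhorn, K., Näher, S., Schweitzer, P.: Certifying algorithms. Computer Science Review **5**(2), 119–161 (2011)
13. Mohri, M., Rostamizadeh, A., Talwalkar, A.: Foundations of Machine Learning. MIT Press (2012)
14. Montejano, L., Oliveros, D.: Tolerance in Helly-type theorems. Discrete & Computational Geometry **45**, 348–357 (2011)
15. Novikoff, A.B.J.: On convergence proofs on perceptrons. In: Proc. Symposium on the Mathematical Theory of Automata, pp. 615–622 (1962)
16. Radhakrishnan, J., Ta-Shma, A.: Bounds for dispersers, extractors, and depth-two superconcentrators. SIAM J. Discrete Math. **13**(1), 2–24 (2000)
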